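\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remk}{Remark}
\allowdisplaybreaks

\title{\bf A Short Proof Of Detector Guarantees For Switching Attacks On Linearized Traffic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Roy proposed a bank of detectors for switching attacks on a freeway ramp meter. Their main theorem states that three design inequalities make the residual exponentially stable, anomaly/uncertainty-to-residual stable (AURS), robust, and sensitive. We observe that this theorem, exactly as stated, has a two-line proof, because one of its inequalities can never hold. We then give a short proof of a version with a satisfiable hypothesis. It concerns the same detectors and the setting of the original argument: linearized congested traffic in a fixed mode, with bounded initial errors. Under one explicit inequality on the boundary gain, the residual is robust. If it is nonzero initially, it is also exponentially stable, and AURS with uncertainties measured in the spatial supremum norm. Sensitivity holds for the detector that matches the traffic mode. The proof consists of two integrations along characteristics and the triangle inequality. Examples show that the restrictions to a nonzero initial residual, the supremum norm, and the matched detector cannot be dropped.
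\end{abstract}

\section{Introduction}
A ramp meter that takes its operating mode from a supervisor can be attacked by corrupting the switching command. To detect this, Ghosh and Roy \cite{GR} run one observer of the Aw--Rascle--Zhang (ARZ) model for each traffic mode, and use the smallest output error as the residual. Their main result \cite[Theorem 1]{GR} asserts four performance guarantees for this residual. Its proof uses a backstepping transformation and its inverse, a three-part Lyapunov functional, and more than twenty tuning constants. We know of no other proof.

\subsection{Related works}
The coordinates for the linearized ARZ model come from \cite{YK}, and observer gains of the exponential form used below appear in \cite{YGBK}. The idea of bounding the residual by the output of the matched detector is taken from \cite{GR,GR23}.

Our method, rewriting a hyperbolic system as a delay equation, is classical \cite{CK}. The closest work is that of Karafyllis and Krstic \cite{KK}, who treat a single transport equation with nonlocal terms. Our weighted supremum estimate is a linear case of the argument for their Theorem 2.6. Coupled systems are reduced to delay equations through backstepping in \cite{AD,BS,BABM}, and the real-root test in Section~\ref{cs2} is that of \cite[Lemma 2]{BABM}. Attacks that imitate another mode, like the one in Section~\ref{cs1}, are studied for finite-dimensional systems in \cite{YZF}. Our proofs do not invoke any theorem from these works.

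\subsection{Research gap and contribution}
The contributions of this paper are the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{GR} as stated (Theorem~\ref{printed}). The statement is vacuous, since its sensitivity inequality is infeasible.
\item We prove nonvacuous guarantees for the linearized congested model in a fixed mode, assuming bounded initial errors and the gain condition \eqref{gain} (Theorem~\ref{main}). Robustness holds as defined in \cite{GR}. The two stability criteria need a nonzero initial residual, AURS uses the spatial supremum norm, and sensitivity concerns the matched detector. No backstepping, Lyapunov functional, or matrix inequality is needed.
\item We show by examples that none of these three qualifications can be dropped. We also show that \eqref{gain} is necessary for decay of the matched output in the parameter range of the original proof.
\end{enumerate}
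Section~\ref{pf} recalls the model and Section~\ref{dd} presents the results. Section~\ref{cs} contains the examples, Section~\ref{con} concludes, and the appendix completes the proof of Theorem~\ref{main}.

\textbf{Notations}: For a function of $(x,t)$, subscripts $x$ and $t$ denote partial derivatives. The $L_2$ and supremum norms in $x\in[0,L]$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf 1$ denotes an indicator function.

\section{Problem Framework}\label{pf}
\subsection{Linearized traffic model}
Each mode $j\in\mathcal M=\{1,\dots,m\}$ has a steady flux $q_\star^j$, velocity $v_\star^j$, and pressure $p_\star^j$, all positive. With relaxation time $\tau>0$ and pressure exponent $\gamma>0$, put
\[
h^j=\frac{\gamma p_\star^j}{v_\star^j}-1,\qquad \kappa^j=\frac1{\tau v_\star^j},\qquad l^j=e^{-\kappa^jL},\qquad c^j=(1+h^j)\,l^j .
\]
Traffic is congested, that is, $h^j>0$, as the boundary conditions below require. As in the proof in \cite{GR}, the true mode $\alpha$ is arbitrary but constant in time. We omit the superscript $\alpha$ and write $v=v_\star^\alpha$. The linearized model \cite[(7)--(10)]{GR} is
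\begin{equation}\label{plant}
\begin{aligned}
&W_t+vW_x=\eta_W,\qquad V_t-vhV_x=-\tau^{-1}e^{-\kappa x}W+\eta_V,\\
&W(0,t)+hV(0,t)=q_s+U_\sigma-q_\star+\delta,\qquad V(L,t)=lW(L,t),
\end{aligned}
\end{equation}
with measurement $\overline y=cW(L,t)$ and mainline flux $q_s$. The flux and velocity uncertainties $\eta_q,\eta_v$ enter through
\begin{equation}\label{eta}
\eta_V=\frac{q_\star}{\gamma p_\star}\eta_v,\qquad \eta_W=e^{\kappa x}(\eta_q-h\eta_V).
\end{equation}
Inputs and solutions are Borel functions, bounded on bounded time intervals, and the equations are understood in integrated form along characteristics. This includes classical solutions and allows jumps caused by switching. Such solutions exist by the usual Picard iteration, a fact used only in the examples.

\subsection{Switching attacks}
Under the command $\sigma$, the ramp meter applies $U_\sigma=k^\sigma(\overline y+q_\star^\alpha-q_\star^\sigma)$. An adversary who replaces $\sigma$ by $\tilde\sigma$ produces the input $\delta=U_{\tilde\sigma}-U_\sigma$. Our estimates hold for an arbitrary function $\delta(t)$.

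\section{Cyberattack Detection Scheme}\label{dd}
\subsection{Detector and error dynamics}
Detector $j$ of \cite[(11)--(14)]{GR} has output $\zeta^j=\overline y-c^j\hat W^j(L,t)$ and dynamics
\begin{equation}\label{det}
\begin{aligned}
&\hat W^j_t+v_\star^j\hat W^j_x=k_1^j(x)\zeta^j,\qquad
\hat V^j_t-v_\star^jh^j\hat V^j_x=-\tau^{-1}e^{-\kappa^jx}\hat W^j+k_2^j(x)\zeta^j,\\
&\hat W^j(0,t)+h^j\hat V^j(0,t)=q_s+U_\sigma-q_\star^j,\qquad
\hat V^j(L,t)=l^j\hat W^j(L,t)+k_3^j\zeta^j .
\end{aligned}
\end{equation}
The residual is $r=\min_j|\zeta^j|$. We call detector $\alpha$ \emph{matched} and write $\zeta=\zeta^\alpha$, so that $r\leqslant|\zeta|$. With $a=1/(\tau\gamma p_\star)=\kappa/(1+h)$, its gains \cite[(33)--(35)]{GR} are
\begin{equation}\label{k12}
k_1(x)=\frac{vah}{c}\,e^{-ah(L-x)},\qquad k_2(x)=-\frac{va}{c}\,e^{-ax-ahL},
\end{equation}
together with a constant $k_3$. The gains of the other detectors will play no role.

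Let $\omega=W-\hat W^\alpha$, $\vartheta=V-\hat V^\alpha$, and $z(t)=\omega(L,t)$, so that $\zeta=cz$. In all calculations with these errors we use $vt$ as the time variable and call it $t$ again. Subtracting \eqref{det} from \eqref{plant} gives
\begin{align}
&\omega_t+\omega_x=f-P(x)z,\qquad \vartheta_t-h\vartheta_x=g+Q(x)z-b(x)\omega,\label{err}\\
&\omega(0,t)+h\vartheta(0,t)=\delta(t),\qquad \vartheta(L,t)=\lambda z(t),\label{bc}
\end{align}
where $f=\eta_W/v$, $g=\eta_V/v$, $P=ck_1/v$, $Q=-ck_2/v$, $b(x)=\kappa e^{-\kappa x}$, and $\lambda=l-ck_3$.

\begin{assm}\label{ic}
The initial error $e_0=\max\{\|\omega(\cdot,0)\|_\infty,\|\vartheta(\cdot,0)\|_\infty\}$ is finite.
\end{assm}
The proof in \cite{GR} uses the same boundedness, written in the backstepped variables.

\subsection{Performance criteria}
The four criteria \cite[(22)--(25)]{GR} involve positive constants $\Upsilon_i$ and a finite constant $\epsilon$. As in that paper, $\Upsilon_2$ and $\epsilon$ may depend on the initial data. Put $\overline\eta^2=\|\eta_q\|^2+\|\eta_v\|^2+\eta_q^2(L,t)$.

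\textbf{Exponential stability (ES):} If $\delta=\eta_q=\eta_v=0$, then
\begin{equation}\label{ES}
r^2(t)\leqslant\Upsilon_2\,r^2(0)\,e^{-\Upsilon_1t}.
\end{equation}

\textbf{AURS:} For all inputs,
\begin{equation}\label{AURS}
r^2(t)\leqslant\Upsilon_2\,r^2(0)\,e^{-\Upsilon_3t}+\Upsilon_4\sup_{t\geqslant0}\,[\delta^2+\overline\eta^2].
\end{equation}

\textbf{Robustness:} If $\delta=0$, then
\begin{equation}\label{ROB}
\int_0^\infty r^2\,dt\leqslant\Upsilon_5\int_0^\infty\overline\eta^2\,dt+\epsilon .
\end{equation}

\textbf{Sensitivity:} If $\eta_q=\eta_v=0$, then
\begin{equation}\label{SEN}
\int_0^\infty r^2\,dt\geqslant\Upsilon_6\int_0^\infty\delta^2\,dt-\epsilon .
\end{equation}

\subsection{Delay form of the error dynamics}
Put $n=1+1/h$. Then $T=nL$ is the time a wave takes to cross the segment and return. The simplification comes from the fact that $P$, $Q$, and $b$ are rescalings of a single function, $w(s)=ahe^{-ahs}$:
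\begin{equation}\label{w}
P(x)=w(L-x),\qquad Q(x)=h^{-1}w(L+x/h),\qquad b(x)=n\,w(nx).
\end{equation}
Extend $\omega,\vartheta,z,f,g,\delta$ by zero to $t<0$, and define
\begin{equation}\label{K}
(Kz)(t)=-h\lambda\,z(t-T)+\int_0^L\!\!\int_x^L b(x)P(u)\,z(t-L+u-nx)\,du\,dx .
\end{equation}
All delays in $K$ lie in $[0,T]$. The absolute values of its weights have total mass
\begin{equation}\label{rho}
\varrho=h|\lambda|+\int_0^LP(u)(1-e^{-\kappa u})\,du=h|\lambda|+1-(1+h)\,l^{h/(1+h)}+hl .
\end{equation}

\begin{lemm}\label{delay}
Under Assumption~\ref{ic}, with the gains \eqref{k12} and any $k_3$,
\begin{equation}\label{ide}
z(t)-(Kz)(t)=\delta(t-L)+N_0(t)+N_1(t)\qquad\text{for all }t .
\end{equation}
Here $N_0$ vanishes outside $[0,T]$, $|N_0|\leqslant(2+h)e_0$, and
\begin{equation}\label{N1}
|N_1|\leqslant L\,(2\sup|f|+\sup|g|),\qquad \int_0^\infty N_1^2\,dt\leqslant5L\int_0^\infty(\|f\|^2+\|g\|^2)\,dt .
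\end{equation}
\end{lemm}

\begin{proof}
Integrate each equation in \eqref{err} along its characteristic as far as $x=L$. For all real $t$,
\begin{align}
\omega(x,t)&=z(t+L-x)+\int_x^LP(u)\,z(t+u-x)\,du-F(x,t),\label{c1}\\
h\vartheta(0,t)&=h\lambda\,z(t-L/h)+\int_0^L\big[Q(x)\,z(t-x/h)-b(x)\,\omega(x,t-x/h)\big]\,dx+G(t).\label{c2}
\end{align}
The terms $F$ and $G$ hold the uncertainties, and also the initial value when the characteristic crosses time zero:
\begin{align*}
F(x,t)&=\int_x^Lf(u,t+u-x)\,du+\omega(x-t,0)\,\mathbf 1_{\{x-L\leqslant t<0\}},\\
G(t)&=\int_0^Lg(x,t-x/h)\,dx+h\vartheta(ht,0)\,\mathbf 1_{\{0\leqslant t<L/h\}} .
\end{align*}
Substitute \eqref{c1} into \eqref{c2}, and both into the inlet condition in \eqref{bc} at time $t-L$. By \eqref{w}, the three single integrals of $z$, which come from $P$, $Q$, and $b$, add up to
\[
\Big(\int_0^L+\int_L^T-\int_0^T\Big)\,w(s)\,z(t-s)\,ds=0 .
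\]
What remains is $z(t)-(Kz)(t)=\delta(t-L)+N(t)$, where
\begin{equation}\label{N}
N(t)=F(0,t-L)-\int_0^Lb(x)\,F(x,t-L-x/h)\,dx-G(t-L).
\end{equation}
Let $N_0$ collect the initial-value terms of $N$, and let $N_1=N-N_0$. The indicators vanish unless $0\leqslant t<T$, and $\int_0^Lb<1$. This gives the support of $N_0$ and both pointwise bounds. By the Minkowski and Cauchy--Schwarz inequalities, the integral term of $F(x,\cdot)$ has $L_2(\mathbb R)$ norm at most $(L\int_0^\infty\|f\|^2dt)^{1/2}$. The same holds for $G$ with $g$ in place of $f$. The second bound in \eqref{N1} now follows from \eqref{N} and $(2A+B)^2\leqslant5(A^2+B^2)$.
\end{proof}

\subsection{Design of detector gains}
The design conditions \cite[(44)--(46)]{GR} involve tuning parameters $\mu_i>0$ and a constant $\xi>0$. They are
\begin{equation}\label{lmi}
0\leqslant\mu_1k_3^j\leqslant\Upsilon_7,\qquad \Lambda_1^j\leqslant0,\qquad
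\Lambda_2^j=\begin{bmatrix}\overline\Upsilon_8^{\alpha,j}-\Upsilon_{16}&-1&-1\\-1&\Upsilon_{17}&0\\-1&0&\Upsilon_{18}\end{bmatrix}\leqslant0,
\end{equation}
where, by \cite[(47) and Table 1]{GR},
\[
\Upsilon_7=\sqrt{\frac{v-\mu_2e^{-L}-c^2e^L}{\mu_3vhe^{2L}}-\mu_1l^2},\qquad \Upsilon_{17}=\mu_{12}v+\Upsilon_6+\mu_{15}.
\]
The matrix $\Lambda_1^j$ and the other entries of $\Lambda_2^j$ are defined in \cite{GR}. Their values do not matter here.

\begin{thmm}[Theorem 1 of \cite{GR}]\label{printed}
If \eqref{lmi} holds for some $\xi>0$ and all $\alpha,j\in\mathcal M$, then the bank \eqref{det}, applied to the ARZ model or to its linearization, satisfies \eqref{ES}--\eqref{SEN} in every mode.
\end{thmm}
\begin{proof}
The inequality $\Lambda_2^j\leqslant0$ forces the diagonal entry $\Upsilon_{17}$ to be nonpositive. But $\Upsilon_{17}$ is a sum of three positive numbers, so the hypothesis is never satisfied.
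\end{proof}

This proves the whole statement, but it certifies no detector. Correcting a sign in $\Lambda_2^j$ would not help: for the modes simulated in \cite{GR}, criterion \eqref{SEN} fails for \emph{every} choice of gains (Section~\ref{cs1}). The next theorem gives guarantees that do hold.

\begin{thmm}\label{main}
Consider the linearized model \eqref{plant} in a fixed mode $\alpha$ with $h>0$, and the bank \eqref{det} with matched gains \eqref{k12}. Suppose that Assumption~\ref{ic} holds and that
\begin{equation}\label{gain}
h\,|l-ck_3|<(1+h)\,l^{h/(1+h)}-hl .
\end{equation}
Then there are $C,\nu>0$, depending only on the model parameters and $k_3$, such that
\begin{align}
r^2(t)\leqslant\zeta^2(t)&\leqslant Ce_0^2\,e^{-\nu t}+C\sup_{t\geqslant0}\big[\delta^2+\|\eta_q\|_\infty^2+\|\eta_v\|_\infty^2\big],\label{a}\\
\int_0^\infty r^2\,dt\leqslant\int_0^\infty\zeta^2\,dt&\leqslant C\int_0^\infty\big[\delta^2+\|\eta_q\|^2+\|\eta_v\|^2\big]\,dt+Ce_0^2,\label{b}\\
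\int_0^\infty\zeta^2\,dt&\geqslant\frac{c^2}{8}\int_0^\infty\delta^2\,dt-Ce_0^2\qquad\text{if }\eta_q=\eta_v=0.\label{c}
\end{align}
In particular:
\begin{enumerate}
\item if $r(0)\neq0$, then ES \eqref{ES} holds, and AURS \eqref{AURS} holds with supremum norms in $\overline\eta$;
\item robustness \eqref{ROB} holds;
\item sensitivity \eqref{SEN} holds with $\zeta$ in place of $r$, and hence for $r$ itself when $m=1$.
\end{enumerate}
\end{thmm}
\begin{proof}
See the appendix.
\end{proof}

The right side of \eqref{gain} exceeds $l$, because $l^{h/(1+h)}>l$. So \eqref{gain} defines a nonempty interval of gains, centered at $k_3=1/(1+h)$. If each detector is designed in this way from its own parameters, Theorem~\ref{main} applies in every mode. The condition $r(0)\neq0$ is also implicit in the proof in \cite{GR}, which bounds the initial energy by a multiple of $r^2(0)$.

\begin{remk}
The decoupled target system of \cite{GR} would lead to \eqref{ide} without the double integral in $K$. The gains \eqref{k12} leave this term in place. It is removed by the gains $k_1=vah/c$ and $k_2=-(va/c)e^{-\kappa x}$, for which $P=ah$ and $Q=ae^{-\kappa x}$. Indeed, put $x_s=h\max\{s-L,0\}$. In the proof of Lemma~\ref{delay}, the single integrals from $P$ and $Q$ now give the delay $s\in[0,T]$ the weight $ahe^{-\kappa x_s}$. The two terms containing $b$ give it the weight
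\[
-w(s)-ah\int_{x_s}^{s/n}b(x)\,dx=-ahe^{-\kappa x_s}.
\]
Hence \eqref{ide} holds with $(Kz)(t)=-h\lambda z(t-T)$. For these gains, the same proof gives Theorem~\ref{main} with \eqref{gain} replaced by $h|\lambda|<1$.
\end{remk}

\section{Limits Of The Guarantees}\label{cs}
The examples below all concern the linearized model. They are not used in the proofs of the two theorems.

\subsection{Case study I: an undetected switching attack}\label{cs1}
\begin{prop}
Suppose that $d=q_\star^\alpha-q_\star^j\neq0$ and $k^\alpha\neq k^j$ for some mode $j$. Let $\sigma=\alpha$, $\tilde\sigma=j$, and $\eta_q=\eta_v=0$. There are a constant $q_s$ and bounded initial data such that $\delta\equiv d$ and $r\equiv0$, whatever the detector gains. Thus \eqref{SEN} fails.
\end{prop}
\begin{proof}
Choose $Y$ with $k^j(Y+d)-k^\alpha Y=d$, and put $q_s=q_\star^j+(1-k^\alpha)Y$. When $\overline y=Y$, we have $\delta=d$, and the inlet conditions in \eqref{plant} and \eqref{det} both have right side $Y$. For any mode $i$, the profile
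\[
W=\frac{Y}{c^i},\qquad V(x)=\frac{Y}{h^i}\Big(1-\frac{e^{-\kappa^ix}}{c^i}\Big)
\]
is a stationary solution of the unforced transport equations of that mode. It satisfies $V(L)=l^iW$ and $W+h^iV(0)=Y$. Start the plant at the profile with $i=\alpha$, and detector $j$ at the profile with $i=j$. Then $\zeta^j=0$, the injection terms vanish, and both stay at rest.
\end{proof}
For the rainy and light modes of \cite[Table 2]{GR}, we have $(q_\star^\alpha,k^\alpha)=(0.72,1.8)$ and $(q_\star^j,k^j)=(0.84,2.4)$. These give $Y=0.28$, $q_s=0.616$, and $\delta=-0.12$ vehicles per second. This is a particular trajectory, so it does not contradict the detections simulated in \cite{GR}.

\subsection{Case study II: sharpness of the gain condition}\label{cs2}
The proof in \cite{GR} takes $k_3\geqslant0$. It also requires $2\mu_9h\leqslant1$ for a constant $\mu_9\geqslant1/2$ arising from Young's inequality, and hence $h\leqslant1$. In this range \eqref{gain} cannot be weakened.

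\begin{prop}
Let $h\leqslant1$ and $k_3\geqslant0$, and use the gains \eqref{k12}. If \eqref{gain} fails, then \eqref{err}--\eqref{bc} with $f=g=\delta=0$ has a solution with $z(t)=e^{st}$ for some $s\geqslant0$.
\end{prop}
\begin{proof}
We have $\lambda\leqslant l$. If $\lambda\geqslant0$, then $h|\lambda|\leqslant l$ and \eqref{gain} would hold. So $\lambda<0$, and $K$ has positive weights of total mass $\varrho\geqslant1$. It multiplies the function $e^{st}$, $t\in\mathbb R$, by a factor that is continuous in $s$, equals $\varrho$ at $s=0$, and tends to $0$ as $s\to\infty$. Choose $s$ so that this factor is $1$. Define $\omega$ from $z=e^{st}$ by \eqref{c1} with $F=0$, and define $\vartheta$ by integrating \eqref{err} from $\vartheta(L,t)=\lambda z(t)$. The computation in Lemma~\ref{delay} shows that the inlet condition reads $z=Kz$, which holds.
\end{proof}
When $v>c^2e^L$, every $k_3\geqslant0$ satisfies the first condition of \eqref{lmi} for small $\mu_2$ and $\mu_3$. So with freely chosen $\mu_i$, that condition alone does not imply ES, even for $m=1$.

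\subsection{Case study III: initial residual and choice of norm}
\begin{prop}
Let $m=1$, with gains satisfying \eqref{k12} and \eqref{gain}. Then \eqref{ES} fails for some smooth initial error with $r(0)=0$. Moreover, \eqref{AURS} with $L_2$ norms fails even when $r(0)\neq0$.
\end{prop}
\begin{proof}
Here $r=c|z|$. Take zero inputs, $\omega(\cdot,0)=0$, and a smooth nonzero $\vartheta(\cdot,0)$ supported in $(0,L)$. Then $r(0)=0$ but $N_0\not\equiv0$, so $r\not\equiv0$ by \eqref{ide}.

For the second claim, take zero initial error, $\delta=g=0$, and
\[
f(x,t)=\varepsilon^{-1/2}\chi(x)\,\psi\big((t-x)/\varepsilon\big).
\]
Here $\chi\geqslant0$ is smooth, supported in $(0,L)$, and has integral $1$. The function $\psi$ is smooth and supported in $(-1,1)$, with $0\leqslant\psi\leqslant\psi(0)=1$. Then $\sup_t\overline\eta^2$ stays bounded as $\varepsilon\to0$. However, \eqref{ide}, \eqref{N}, and $b\leqslant\kappa$ give
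\[
(1+\varrho)\sup_{0\leqslant t\leqslant L}|z(t)|\geqslant N(L)\geqslant\varepsilon^{-1/2}(1-\kappa\varepsilon)\to\infty .
\]
Adding a fixed unforced solution with $r(0)\neq0$ does not affect this divergence.
\end{proof}

\section{Conclusion}\label{con}
The theorem of \cite{GR} holds as stated because its hypothesis is infeasible. For linearized congested traffic in a fixed mode, the matched detector obeys a scalar delay equation whose memory operator is a contraction under \eqref{gain}. This one fact yields stability, robustness, and sensitivity in the forms given in Theorem~\ref{main}. We prove no nonvacuous guarantee for the nonlinear model or for a traffic mode that keeps changing.

\section*{Appendix}
\textbf{Proof of Theorem \ref{main}:} By \eqref{rho}, condition \eqref{gain} says exactly that $\varrho<1$. By \eqref{eta}, $|f|+|g|$ is at most a constant times $|\eta_q|+|\eta_v|$. We may work in the rescaled time, since undoing the rescaling changes only $C$ and $\nu$.

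\subsection*{AURS and ES}
Choose $\nu_0>0$ with $\varrho e^{\nu_0T}<1$. Put $D=\sup|\delta|+\sup|N_1|$, which we may assume finite, and $B=D/(1-\varrho)$. Fix $t_1>0$. Let $M\geqslant0$ be the least number such that
\[
|z(t)|\leqslant B+Me^{-\nu_0t}\qquad\text{for all }t\leqslant t_1 .
\]
It is finite because $z$ is bounded on $[0,t_1]$ and vanishes for $t<0$. Insert this bound into \eqref{ide}. Since the delays are at most $T$ and $N_0$ vanishes after time $T$,
\[
|z(t)|\leqslant\varrho B+D+e^{\nu_0T}\big[\varrho M+(2+h)e_0\big]e^{-\nu_0t}\qquad\text{for all }t\leqslant t_1 .
\]
As $\varrho B+D=B$, minimality gives $M\leqslant e^{\nu_0T}[\varrho M+(2+h)e_0]$. This bounds $M$ independently of $t_1$, so
\[
|z(t)|\leqslant\frac{D}{1-\varrho}+\frac{(2+h)\,e^{\nu_0T}}{1-\varrho e^{\nu_0T}}\;e_0\,e^{-\nu_0t}\qquad\text{for all }t\geqslant0 .
\]
Squaring, and using \eqref{N1} and $r\leqslant|\zeta|=c|z|$, we obtain \eqref{a}. If $r(0)\neq0$, item 1 follows with $\Upsilon_1=\Upsilon_3=\nu$, $\Upsilon_2=Ce_0^2/r^2(0)$, and $\Upsilon_4=C$.

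\subsection*{Robustness and sensitivity}
Let $\|\cdot\|_{t_1}$ be the norm of $L_2(0,t_1)$. A delay does not increase this norm for a function that vanishes on $t<0$. Hence $\|Kz\|_{t_1}\leqslant\varrho\|z\|_{t_1}$ by Minkowski's inequality, and \eqref{ide} gives
\begin{equation}\label{two}
(1-\varrho)\,\|z\|_{t_1}\leqslant\|\delta(\cdot-L)+N_0+N_1\|_{t_1}\leqslant2\,\|z\|_{t_1}.
\end{equation}
Also $\|N_0\|_{t_1}^2\leqslant T(2+h)^2e_0^2$. The left inequality in \eqref{two}, together with \eqref{N1}, gives \eqref{b} as $t_1\to\infty$. If $\eta_q=\eta_v=0$, then $N_1=0$, and the right inequality gives
\[
\int_0^{t_1-L}\delta^2\,dt\leqslant\big(2\|z\|_{t_1}+\|N_0\|_{t_1}\big)^2\leqslant8\,\|z\|_{t_1}^2+2T(2+h)^2e_0^2 .
\]
Multiplying by $c^2/8$ and letting $t_1\to\infty$ gives \eqref{c}. Items 2 and 3 follow with $\Upsilon_5=C$, $\Upsilon_6=c^2/8$, and $\epsilon=Ce_0^2$. \hfill$\blacksquare$

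\end{document}
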